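# Cooperative output regulation for a network of periodic parabolic systems with unknown disturbance locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of heterogeneous one-dimensional parabolic agents is considered. Each agent is actuated and measured at one boundary, while the output to be synchronized lies at the other boundary and is not measured. The in-domain and boundary disturbances have known frequencies, but their time-independent profiles and gains are unknown. For time-invariant agents no controller achieves output regulation in this setting. It is shown that an arbitrarily small periodic variation of the parameters can remove this obstruction. For known periodic coefficients of Gevrey order less than two in time, a necessary and sufficient solvability condition is derived, and a linear regulator is designed whenever it holds. For in-phase sinusoidal variations satisfying a nonresonance condition, the problem is solvable if and only if the variation reaches the location of the controlled output. For a constant Robin coefficient, it is also solvable for a generic periodic reaction coefficient. The convergence is asymptotic, and it is exponential in the sinusoidal case if only the Robin coefficient varies. An example with a travelling-wave reaction coefficient shows that disturbances of one frequency can be invisible at both boundaries of an agent longer than two wavelengths, but not of a shorter one.

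## 1 Introduction

In many diffusion processes the quantity to be controlled is located where no sensor can be placed. Its deviation from the reference must then be inferred from a remote measurement, although disturbances act between the two points. For networks of such processes, Deutscher [4] solved the *cooperative output regulation problem* by combining a cooperative reference observer (see also [16]) with local disturbance observers. His parabolic agents may have spatially- and time-varying coefficients. The design requires the disturbance input locations to be known, and it assumes an observability condition, which is checked numerically in his example.

Regulators based on the *internal model principle* do not need the locations, but they measure the controlled output. This applies to the results for parabolic networks in [5], for periodic systems in [13], and to the recent designs in [10,17]. If neither the locations nor the output are available, then regulation of a time-invariant agent is impossible. A suitable disturbance profile produces any steady-state output while leaving the measurement at zero.

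This raises the question whether the time dependence of the parameters, which is the main difficulty in [4], can replace the knowledge of the disturbance locations. A periodic coefficient creates sidebands at frequencies where the disturbance cannot cancel them. They might, however, cancel each other at the sensor, and the disturbance has infinitely many degrees of freedom to arrange this.

This paper answers the question as follows.

* For periodic coefficients of Gevrey order less than two in time, regulation is possible if and only if every motion hidden from the sensor has zero output. A linear periodic regulator then suffices (Theorem 5).
* Let the reaction and Robin coefficients vary sinusoidally and in phase, and let no three disturbance frequencies be congruent modulo the frequency of the variation. Then all hidden motions are determined. Regulation is possible exactly if the variation reaches the output. Its amplitude may be arbitrarily small, discontinuous, sign-changing, or confined to a thin layer (Theorem 7).
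* For a constant Robin coefficient and a generic periodic reaction coefficient, there is no nonzero hidden motion. One boundary sensor then recovers the complete disturbance profiles (Theorem 8).

The main step is to continue a hidden motion to complex time. For in-phase variations, the agent becomes a Schrödinger equation with a real potential along certain vertical lines. The resulting energy estimate and the Phragmén–Lindelöf principle leave only finitely many sidebands, which can then be eliminated directly.

Parameter oscillations are a classical means of stabilization in vibrational control [12]. The uniqueness question is an inverse source problem, for which the state at some instant is usually assumed known (see, e.g., [8,11], where [11] applies the Phragmén–Lindelöf principle in the Laplace variable). Here, the initial state is unknown. The closest mathematical results concern ionization. In [3], an overdetermined system of sideband equations is shown by WKB analysis to have only the zero solution, for a sinusoidal potential with a smooth and strictly positive amplitude. Exceptional periodic forcings appear in [2]. These problems contain no unknown source. The regulator design uses established ideas, namely the regulator equations [6], the decoupling transformation of [4], lifting over one period [13], and an observer converging on the observable part of the state (cf. [7]).

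Section 2 states the problem. Sections 3–5 present the regulator design and the solvability condition, which is evaluated in Section 6. Travelling-wave coefficients, as used in the example of [4], are investigated in Section 7.

*Notation and standard facts.* The imaginary unit is $\mathrm j$, the $L_2$-norm is $\|\cdot\|$, and $c$ denotes varying positive constants. Dots and primes are derivatives in $t$ and $z$. Solutions are weak solutions in $C([0,t_1];L_2)\cap L_2(0,t_1;H^1)$, $t_1>0$. The following facts are used for bounded $a$ and smooth periodic $q$.

* **(F1)** *Unique continuation.* If a solution of $\pm\dot x=x''+ax$ on $(0,\ell)\times(t_1,t_2)$ has $x=x'=0$ at one spatial boundary, then it vanishes (extend it by zero and apply [15]).
* **(F2)** *Local regularity.* If $\dot x=x''+ax$ and $x'(0,t)=q(t)x(0,t)$ for $0<t<2T$, then $\sup_{T\le t\le2T}|x(0,t)|\le c\|x\|_{L_2((0,\ell)\times(0,2T))}$ (see [9, Ch. III]).
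* **(F3)** *Phragmén–Lindelöf principle.* Let $f$ be holomorphic on a closed vertical half-strip of width $W$, with $|f(t)|\le c\exp(c\,\mathrm e^{\kappa|\operatorname{Im}t|})$ for some $\kappa<\pi/W$. Then any bound for $|f|$ on the boundary also holds inside.
* **(F4)** *Strong stability.* If a contraction $Z$ on a Hilbert space has countable spectrum and no eigenvalue of modulus one, then $Z^k\to0$ strongly. This follows from [1, Th. 5.1], since $Z$ and $Z^*$ have the same eigenvectors for such eigenvalues.

## 2 Problem formulation

Consider $N$ heterogeneous agents. All their data may differ, and the agent index $i$ is omitted when a single agent is discussed. Each agent is described by

$$\dot x(z,t)=x''(z,t)+a(z,t)x(z,t)+d_1(z,t),\qquad z\in(0,\ell),\ t>0,\tag{1a}$$
$$x'(0,t)=q(t)x(0,t)+d_2(t),\tag{1b}$$
$$x'(\ell,t)=u(t)+d_3(t),\tag{1c}$$
$$y(t)=x(0,t),\qquad \eta(t)=x(\ell,t),\tag{1d}$$

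with an unknown initial condition (IC) in $L_2(0,\ell)$ and a locally square integrable input $u$. The *measurement* is $\eta$, and the *output to be controlled* $y$ is not measured. The spatially varying diffusion and advection admitted in [4] are removed by time-independent transformations. A Robin term at $z=\ell$ is cancelled by feeding back $\eta$.

The known real coefficients have the period $T=2\pi/\omega$. Their Fourier series $a=\sum_m a_m(z)\mathrm e^{\mathrm jm\omega t}$ and $q=\sum_m q_m\mathrm e^{\mathrm jm\omega t}$ are assumed to satisfy

$$\sum_{m\in\mathbb Z}\big(\|a_m\|_\infty+|q_m|\big)\mathrm e^{\varrho\sqrt{|m|}}<\infty\quad\text{for all }\varrho>0.\tag{2}$$

This holds for periodic coefficients of Gevrey order $\alpha<2$ in time, uniformly in $z$.

The *disturbances* have a known finite set of frequencies $\Omega=-\Omega\neq\emptyset$, i.e.,

$$(d_1,d_2,d_3)=\sum_{\nu\in\Omega}\theta_\nu\mathrm e^{\mathrm j\nu t},\qquad \theta_\nu=(g_{1,\nu},g_{2,\nu},g_{3,\nu})\in L_2(0,\ell)\times\mathbb C^2,\tag{3}$$

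with $\theta_{-\nu}=\overline{\theta_\nu}$. The families $\theta=(\theta_\nu)$ form a real Hilbert space $\Theta$, and $\theta$ is *completely unknown*. This is the disturbance model of [4] with unknown, time-independent locations. A disturbance added directly to $y$ is excluded, because it never affects $\eta$.

The *reference input* is generated by

$$\dot w=Sw,\qquad r=p^\top w,\tag{4}$$

with $\sigma(S)\subset\mathrm j\mathbb R$ and $(p^\top,S)$ observable. The communication network is that of [4], and its digraph is connected with (4) as root. By [4, Th. 1], the cooperative reference observer then provides every agent with an estimate $\hat w_i$ such that $w-\hat w_i\to0$ exponentially.

The regulation problem is called *solvable* if there is a controller, using only $\eta_1,\dots,\eta_N$ and the reference information, for which closed-loop solutions exist and all of them satisfy

$$\lim_{t\to\infty}\big(y_i(t)-r(t)\big)=0,\qquad i=1,\dots,N,\tag{5}$$

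for all ICs and all $\theta_i\in\Theta_i$. Nonlinear, time-varying and centralized controllers are admitted in this definition.

## 3 Regulator equations and hidden motions

Both the feedforward control and the motions invisible to the sensor are determined by the Cauchy problem

$$\dot X+sX=X''+aX+g(z),\qquad X(0,t)=h_0(t),\quad X'(0,t)=h_1(t).\tag{6}$$

Its solvability in Gevrey classes is classical (cf. [4]). The next lemma adds the growth bound required in Section 6.

**Lemma 1 (Cauchy problem).** *Let $s\in\mathbb C$ and $g\in L_2(0,\ell)$, and let $h_0,h_1$ be $T$-periodic with Fourier coefficients decaying as in (2). Then (6) has a $T$-periodic solution, which is smooth in $t$ with values in $H^2(0,\ell)$. It is entire in $s$ and depends boundedly on $g$ and on constant data $h_0,h_1$.*

*If $h_0,h_1$ are constant and $a_m=0$ for $|m|>M$, then the Fourier series of $X$ converges absolutely in $H^2(0,\ell)$ for all $t\in\mathbb C$, and*

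$$\|X(\cdot,t)\|_\infty\le c\exp\big(c\,\mathrm e^{M\omega|\operatorname{Im}t|/2}\big).\tag{7}$$

*The same statements hold for Cauchy data at $z=\ell$.*

For the proof see Appendix A. Let $X(z,t;s)$ be the solution for $(g,h_0,h_1)=(0,1,q)$, and define $\pi^\top=p^\top X(z,t;S)$ by inserting $S$ in its power series. Let $\varphi_\nu$ be the solution for $s=\mathrm j\nu$ and $(g,h_0,h_1)=(g_{1,\nu},0,g_{2,\nu})$. Then

$$x_*=\pi^\top w+\sum_{\nu\in\Omega}\varphi_\nu\mathrm e^{\mathrm j\nu t},\qquad u_*=x_*'(\ell,\cdot)-d_3\tag{8}$$

solves (1) with $y=r$. Hence, (8) is the solution of the *regulator equations*. It depends on the unknown $\theta$, so it has to be clarified what the measurement can miss.

**Definition 2 (Transparency).** A *hidden motion* is a solution of (1), (3) with $u=0$ and $\eta=0$. The corresponding disturbances $\theta$ form a subspace $\mathcal N\subset\Theta$. An agent is *transparent* if $y\equiv0$ for each of its hidden motions.

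Let $X^\nu$ be the solution from Lemma 1 with $s=\mathrm j\nu$, $g=g_{1,\nu}$ and the Cauchy data $(0,g_{3,\nu})$ at $z=\ell$. By (F1), a hidden motion has the representation

$$x(z,t)=\sum_{\nu\in\Omega}X^\nu(z,t)\mathrm e^{\mathrm j\nu t}=\sum_{\mu\in\Omega+\omega\mathbb Z}x_\mu(z)\mathrm e^{\mathrm j\mu t}.\tag{9}$$

Conversely, (9) is a hidden motion if it satisfies (1b). In particular, hidden motions are almost periodic and extend to $t\in\mathbb R$.

## 4 Local disturbance observer

Write $x[k]=x(\cdot,kT)$, and let $u[k],\eta[k]\in L_2(0,T)$ be the signals on $(kT,(k+1)T)$. Define the orthogonal operator $E$ on $\Theta$ by $(E\theta)_\nu=\mathrm e^{\mathrm j\nu T}\theta_\nu$ and put $\theta[k]=E^k\theta$. Solving (1) over one period gives

$$x[k+1]=Ax[k]+Bu[k]+G\theta[k],\qquad \eta[k]=Cx[k]+Du[k]+J\theta[k]\tag{10}$$

with bounded operators. Therein, $A$ is compact by parabolic smoothing. The operators $C$ and $J$ are compact by the Aubin–Lions lemma, since $H^1(0,\ell)$ embeds compactly in $C[0,\ell]$.

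**Lemma 3 (Stabilizing gains).** *There are bounded operators $K:L_2(0,\ell)\to C[0,T]$ and $L:L_2(0,T)\to L_2(0,\ell)$ such that $A+BK$ and $A-LC$ have spectral radius less than one.*

*Proof.* By (F1), $C$ is injective. So is $B^*$, because $B^*\phi$ is the trace at $z=\ell$ of the solution of the adjoint problem with final value $\phi$. Thus $B$ has dense range.

Let $P$ be the finite-rank spectral projection of $A$ for the eigenvalues of modulus at least one. Then $PB:C[0,T]\to\operatorname{ran}P$ has a right inverse $B^+$, and $C|_{\operatorname{ran}P}$ has a bounded left inverse $C^+$. For $K=-B^+AP$ and $L=AC^+$, both closed-loop operators are block triangular with the diagonal blocks $0$ and $A|_{\ker P}$. □

In order to decouple the disturbance from the state estimation error, introduce

$$\Gamma=\sum_{l\ge0}(A-LC)^l(G-LJ)E^{-l-1},\qquad H=C\Gamma+J.$$

The operator $H$ is compact, and

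$$\Gamma E=A\Gamma+G-LH.\tag{11}$$

With $\beta>0$ and $\beta\|H\|^2\le1$, the *local disturbance observer* reads

$$\begin{aligned}e[k]&=\eta[k]-C\xi[k]-Du[k],\\ \xi[k+1]&=A\xi[k]+Bu[k]+Le[k],\\ \hat\theta[k+1]&=E\big(\hat\theta[k]+\beta H^*(e[k]-H\hat\theta[k])\big).\end{aligned}\tag{12}$$

The next theorem shows that it recovers the disturbance up to its hidden part.

**Theorem 4 (Local disturbance observer).** *For all inputs and ICs, $\varepsilon[k]=x[k]-\xi[k]-\Gamma\theta[k]$ tends to zero exponentially. The subspace $\mathcal N$ is closed, and*

$$\operatorname{dist}\big(\theta[k]-\hat\theta[k],\mathcal N\big)\to0.$$

*This convergence is exponential if $\mathcal N$ has finite codimension.*

For the proof see Appendix A.

## 5 Cooperative output feedback regulator

By periodicity, (8) has the form $x_*[k]=\Pi(w[k],\theta[k])$ and $u_*[k]=F(w[k],\theta[k])$ with $w[k]=w(kT)$. The operators $\Pi$ and $F$ are bounded and map into $L_2(0,\ell)$ and $C[0,T]$, respectively. Each agent applies the *local regulator*

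$$u[k]=F(\hat w[k],\hat\theta[k])+K\big(\xi[k]+\Gamma\hat\theta[k]-\Pi(\hat w[k],\hat\theta[k])\big),\tag{13}$$

whose right-hand side is available at time $kT$.

**Theorem 5 (Cooperative output regulation).** *Under the assumptions of Section 2, the regulation problem is solvable if and only if all agents are transparent.*

*In this case, (12) and (13) with the cooperative reference observer achieve (5). Moreover, $\|x-x_*\|\to0$ and $|u-u_*|\to0$ as $t\to\infty$. These errors and $y-r$ decay exponentially for every agent whose $\mathcal N$ has finite codimension.*

For the proof see Appendix A. The proofs of Theorems 4 and 5 remain valid if $\Theta$ is replaced by a closed $E$-invariant subspace. Hence, a transparent agent is regulated exponentially whenever the disturbance profiles lie in a known finite-dimensional space, whatever its dimension.

## 6 Transparency due to varying parameters

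If $a$ and $q$ are time-invariant, then every real function $\sum_{\nu\in\Omega}x_\nu(z)\mathrm e^{\mathrm j\nu t}$ with $x_\nu\in H^2(0,\ell)$ and $x_\nu(\ell)=0$ is a hidden motion. Indeed, its residuals in (1a)–(1c) have the form (3). Hence, *no time-invariant agent is transparent*.

For varying parameters, the infinitely many sidebands in (9) have to be analysed. The next lemma reduces them to finitely many.

**Lemma 6 (Finitely many sidebands).** *Let $a$ and $q$ be trigonometric polynomials in $t$, with $a_m=0$ for $|m|>M\ge1$. Let $\mathcal T\subset\mathbb R$ be a nonempty, locally finite, $T$-periodic set whose consecutive points are less than $T/M$ apart. Assume that*

$$\operatorname{Im}a(z,t_0-\mathrm j\tau)\le c,\qquad \operatorname{Im}q(t_0-\mathrm j\tau)\ge0\tag{14}$$

*for all $t_0\in\mathcal T$, $\tau\ge0$ and almost all $z$. Then every hidden motion (9) is a finite sum.*

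*Proof.* By Lemma 1, $x$ is entire in $t$ with values in $H^2(0,\ell)$ and obeys a bound of the form (7). Equations (1) and $x(\ell,t)=0$ extend to complex $t$.

Put $\tilde x=x-h(z)d_2(t)$ with $h(z)=z(1-z/\ell)$. Then

$$\dot{\tilde x}=\tilde x''+a\tilde x+f,\qquad \tilde x'(0,t)=q(t)\tilde x(0,t),\qquad \tilde x(\ell,t)=0,$$

where $f=d_1+(h''+ah)d_2-h\dot d_2$ satisfies $\|f\|\le c\,\mathrm e^{c|\operatorname{Im}t|}$.

Along $t=t_0-\mathrm j\tau$, $t_0\in\mathcal T$, one has $\partial_\tau\tilde x=-\mathrm j\dot{\tilde x}$. Integration by parts and (14) yield

$$\begin{aligned}\tfrac12\partial_\tau\|\tilde x\|^2&=\operatorname{Im}\int_0^\ell\dot{\tilde x}\,\overline{\tilde x}\,\mathrm dz\\&=-(\operatorname{Im}q)|\tilde x(0,t)|^2+\int_0^\ell(\operatorname{Im}a)|\tilde x|^2\mathrm dz+\operatorname{Im}\int_0^\ell f\,\overline{\tilde x}\,\mathrm dz\\&\le c\|\tilde x\|^2+\|f\|\,\|\tilde x\|.\end{aligned}$$

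Since $x$ is bounded on the real axis, Gronwall's inequality gives constants $c_0,c_1$, independent of $t_0$, with

$$\|x(\cdot,t)\|\le c_0\,\mathrm e^{c_1|\operatorname{Im}t|}\tag{15}$$

on these half-lines and on the real axis.

The half-strips between the half-lines have widths $W<T/M$, so that $\pi/W>M\omega/2$. In view of (7), (F3) applies to $\mathrm e^{-\mathrm jc_1t}\langle x(\cdot,t),\phi\rangle$ for every $\phi$ with $\|\phi\|=1$. Consequently, (15) holds in the whole lower half-plane.

The mean value of $x(\cdot,t)\mathrm e^{-\mathrm j\mu t}$ along $\operatorname{Im}t=-\tau$ is $x_\mu$. Thus $\|x_\mu\|\le c_0\mathrm e^{(c_1-\mu)\tau}$ for all $\tau\ge0$, and $x_\mu=0$ for $\mu>c_1$. Since $x_{-\mu}=\overline{x_\mu}$, the sum is finite. □

Now consider the *in-phase sinusoidal variation*

$$a(z,t)=a_0(z)+2a_1(z)\cos\omega t,\qquad q(t)=q_0+2q_1\cos\omega t\tag{16}$$

with real $a_0,a_1\in L_\infty(0,\ell)$ and $q_0,q_1\in\mathbb R$. A common phase is removed by a time shift. The *nonresonance condition* is

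**(N)** no three distinct elements of $\Omega$ are congruent modulo $\omega$.

It holds for every $\omega$ if the disturbance is constant or a single sinusoid. The essential support of $a_1$ in $[0,\ell]$ is denoted by $\operatorname{supp}a_1$.

**Theorem 7 (Sinusoidal variation).** *Consider an agent with the coefficients (16).*

*(i) Under (N), the hidden motions are exactly the real functions $x=\sum_{\nu\in\Omega}x_\nu(z)\mathrm e^{\mathrm j\nu t}$ with*

$$x_\nu\in H^2(0,\ell),\qquad x_\nu(\ell)=0,\qquad a_1x_\nu=0,\qquad q_1x_\nu(0)=0.$$

*(ii) Under (N), the agent is transparent if and only if*

$$q_1\neq0\quad\text{or}\quad0\in\operatorname{supp}a_1.$$

*Furthermore, $\mathcal N=\{0\}$ if and only if $\operatorname{supp}a_1=[0,\ell]$. If $a_1=0$, then $\mathcal N$ has finite codimension.*

*(iii) If $q_1=0$ and (N) fails, then the agent is not transparent.*

*Proof.* (i) Since $\cos\omega(t_0-\mathrm j\tau)=\pm\cosh\omega\tau$ for $t_0\in\frac T2\mathbb Z$, both coefficients are real on these half-lines. Lemma 6 with $M=1$ shows that (9) is a finite sum. For $\mu\notin\Omega$, its coefficients satisfy

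$$x_\mu''+(a_0-\mathrm j\mu)x_\mu+a_1(x_{\mu-\omega}+x_{\mu+\omega})=0,\qquad x_\mu(\ell)=x_\mu'(\ell)=0,\tag{17a}$$
$$x_\mu'(0)=q_0x_\mu(0)+q_1\big(x_{\mu-\omega}(0)+x_{\mu+\omega}(0)\big).\tag{17b}$$

Call a frequency $\mu$ *inactive* if $a_1x_\mu=0$ and $q_1x_\mu(0)=0$, and *active* otherwise.

If $\mu\notin\Omega$ and one of its neighbours $\mu\pm\omega$ are both inactive, then so is the other neighbour $\mu'$. To see this, note that $x_\mu$ vanishes almost everywhere on $\{a_1\neq0\}$. The derivative of an $H^1$-function vanishes almost everywhere on its zero set, so $x_\mu'$ and $x_\mu''$ vanish there as well. Hence, (17a) gives $a_1x_{\mu'}=0$. Then (17a) is a homogeneous initial value problem for $x_\mu$, so $x_\mu=0$. Finally, (17b) gives $q_1x_{\mu'}(0)=0$.

Suppose that a residue class modulo $\omega$ contains active frequencies, and let $\mu_-\le\mu_+$ be the extreme ones. The previous observation forces $\mu_++\omega\in\Omega$ and $\mu_--\omega\in\Omega$. By (N), none of $\mu_-,\mu_-+\omega,\dots,\mu_+$ belongs to $\Omega$. For these frequencies, (17a) is a closed homogeneous system of ODEs with zero data at $z=\ell$, because $a_1x_{\mu_++\omega}=a_1x_{\mu_--\omega}=0$. Its solution vanishes, which is a contradiction.

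Hence, all frequencies are inactive, and (17a) yields $x_\mu=0$ for $\mu\notin\Omega$. Conversely, the residuals in (1a)–(1c) of each function in (i) have the form (3).

(ii) The first two statements follow from (i), since a continuous $x_\nu$ satisfies $a_1x_\nu=0$ exactly if it vanishes on $\operatorname{supp}a_1$. For $a_1=0$, solve

$$x_\nu''+(a_0-\mathrm j\nu)x_\nu=-g_{1,\nu},\qquad x_\nu(\ell)=0,\quad x_\nu'(\ell)=g_{3,\nu}.$$

Then $\theta\in\mathcal N$ amounts to the finitely many conditions $q_1x_\nu(0)=0$ and $x_\nu'(0)=q_0x_\nu(0)+g_{2,\nu}$.

(iii) Let $\nu_1<\nu_2<\nu_3$ in $\Omega$ be congruent. Let $I$ consist of the $\mu\in\nu_2+\omega\mathbb Z$ with $\nu_1<\mu<\nu_3$ and $\mu\ne\nu_2$. Given $\phi\in H^2(0,\ell)$ with $\phi(\ell)=0$, put $x_{\nu_2}=\phi$ and $x_\mu=0$ outside $I\cup\{\nu_2\}$. Determine $x_\mu$, $\mu\in I$, from (17a).

The conditions (17b), $\mu\in I$, are finitely many linear conditions on $\phi$, each continuous in the $L_2$-norm. The functional $\phi\mapsto\phi(0)$ is not continuous in this norm and is therefore not a linear combination of them. Hence, they can be met with $\phi(0)\ne0$.

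The remaining residuals have the frequencies $\nu_1,\nu_2,\nu_3$. Thus the real or the imaginary part of $\sum_\mu x_\mu\mathrm e^{\mathrm j\mu t}$ is a hidden motion with $y\not\equiv0$. □

For variations with several harmonics, a condition on the highest one is sufficient. This also settles the generic case. Fix $1\le\alpha<2$ and $\varrho>0$. Let $\mathcal A$ be the Banach space of real $T$-periodic $a$ with $a_m\in C[0,\ell]$ and finite Gevrey norm $\sum_m\|a_m\|_\infty\exp(\varrho|m|^{1/\alpha})$.

**Theorem 8 (Several harmonics and generic coefficients).** *Fix $\Omega$ and a constant $q$.*

*(i) Let $a_m=0$ for $|m|>M\ge1$, and let $\operatorname{ess\,inf}_z\operatorname{Re}(\mathrm e^{\mathrm j\psi}a_M(z))>0$ for some $\psi\in\mathbb R$. If no two elements of $\Omega$ differ by $n\omega$ with an integer $n\ge2M$, then $\mathcal N=\{0\}$.*

*(ii) The coefficients with $\mathcal N=\{0\}$ form a dense $G_\delta$-subset of $\mathcal A$.*

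For the proof see Appendix A. Agents with $\mathcal N=\{0\}$ are transparent by (9). For them, the observer (12) recovers all disturbance profiles in $L_2$.

**Remark 9.** Transparency is not an open property, so Theorem 7 does not extend to all periodic waveforms. Let $q=0$ and $a=-\dot\rho/\rho$ with a positive trigonometric polynomial $\rho(t)=\sum_{|n|\le n_0}\rho_n\mathrm e^{\mathrm jn\omega t}$. For $\nu\in\Omega$ and $\kappa_n^2=\mathrm j(\nu+n\omega)$, the function

$$x=-\frac1{\rho(t)}\sum_{|n|\le n_0}\rho_n\mathrm e^{\mathrm j(\nu+n\omega)t}\int_z^\ell\frac{\sinh\kappa_n(\zeta-z)}{\kappa_n}\,g(\zeta)\,\mathrm d\zeta$$

solves (1a) with $d_1=g\,\mathrm e^{\mathrm j\nu t}$ and has zero Cauchy data at $z=\ell$. The odd entire function $\sinh(\kappa_0\zeta)/\kappa_0$ is not in the span of the even functions $\cosh\kappa_n\zeta$, $|n|\le n_0$. Hence, some $g$ annihilates the latter but not the former. This gives $x'(0,t)=0$ and $y\not\equiv0$, so the agent is not transparent. If $\rho$ runs through the partial Fourier sums of $\exp(-\omega^{-1}\sin\omega t)$, then these coefficients converge to $\cos\omega t$ uniformly on every horizontal strip, and hence in $\mathcal A$.

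## 7 Example

Two of the agents in the example of [4] have a reaction coefficient in the form of a travelling wave. Up to a time shift, it reads

$$a(z,t)=a_0+2b\cos(\gamma z+\omega t),\qquad a_0\in\mathbb R,\quad b\in\mathbb R\setminus\{0\},\quad \gamma>0,\tag{18}$$

with the wavelength $\lambda=2\pi/\gamma$. Its amplitude vanishes nowhere, but its phase depends on $z$. The next result shows that this changes the conclusion $\mathcal N=\{0\}$ of Theorem 7 at a definite length. It concerns hidden motions with $y\equiv0$, which do not depend on $q$.

**Proposition 10 (Two wavelengths).** *Consider an agent with the coefficient (18).*

*(i) If $\ell<2\lambda$ and the elements of $\Omega$ are pairwise incongruent modulo $\omega$, then zero is the only hidden motion with $y\equiv0$.*

*(ii) If $\ell>2\lambda$, then for every $\Omega$ there is a nonzero hidden motion that vanishes near both boundaries.*

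For the proof see Appendix A. The proof treats one frequency at a time. Thus the threshold holds for every single complex disturbance $\theta_\nu\mathrm e^{\mathrm j\nu t}$, while for a real sinusoid part (i) requires $2\nu\notin\omega\mathbb Z$.

As in [4], let the Robin coefficient vary with its own frequency, i.e., $q(t)=q_0+\bar q\sin(\omega_1t+\psi_1)$ with $\bar q\ne0$. Assume that $\omega_1/\omega$ is rational, so that Theorem 5 applies with a common period. Assume also that the numbers $\nu,\nu\pm\omega_1$, $\nu\in\Omega$, are pairwise incongruent modulo $\omega$.

The representation (9) only uses the periodicity of $a$. Comparing the coefficients of $\mathrm e^{\mathrm j(\mu+\omega_1)t}$ in (1b) gives $x_\mu(0)=0$ for all $\mu$. Hence, the agent is transparent for every length.

For instance, take $a=\sin(2\pi(z+5t))-26$ and $\Omega=\{\pm10\}$ from [4], with unit diffusion and $q=3-\sin\pi t$. A network of such agents with arbitrary lengths is regulated by (12), (13) without any knowledge of the disturbance locations. For $\ell<2$, the observer also recovers the disturbance. For $\ell>2$, no observer can recover every disturbance, but the missing part does not affect the output.

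## 8 Concluding remarks

Known periodic parameter variations can supply the information that otherwise has to come from the disturbance locations or from a second sensor. The regulator obtained here is infinite-dimensional and uses the exact agent model. No convergence rate is claimed if $\mathcal N$ has infinite codimension, and Remark 9 shows that the exact waveform matters for in-domain variations. A sinusoidally varying Robin coefficient with a time-invariant reaction coefficient is the most favourable case, since it gives exponential convergence under (N). Rates for in-domain variations, the transparency of long travelling-wave agents with constant $q$, and the case $\ell=2\lambda$ remain open.

## A Proofs of lemmas and theorems

**Proof of Lemma 1.** Put $X=\sum_nX_n(z)\mathrm e^{\mathrm jn\omega t}$ and $\kappa_n^2=s+\mathrm jn\omega$. Let $S_n(z)=\sinh(\kappa_nz)/\kappa_n$, which equals $z$ for $\kappa_n=0$. Then (6) becomes $X=X^0+\mathcal VX$ with

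$$X_n^0=S_n'h_{0,n}+S_nh_{1,n}-\delta_{n0}\int_0^zS_n(z-\zeta)g(\zeta)\,\mathrm d\zeta,$$
$$(\mathcal VX)_n=-\int_0^zS_n(z-\zeta)\sum_ma_m(\zeta)X_{n-m}(\zeta)\,\mathrm d\zeta.$$

For $|s|\le s_0$, set $\sigma_n=\sqrt{s_0}+\sqrt{|n|\omega}$. Then

$$|S_n(z)|\le z\mathrm e^{\sigma_nz},\qquad |S_n'(z)|\le\mathrm e^{\sigma_nz},\qquad \sigma_n\le\sigma_{n-m}+\sqrt{|m|\omega}.$$

For $\tau\ge0$, introduce

$$|X|_z=\sum_n\mathrm e^{\tau\omega|n|+(\ell+1-z)\sigma_n}|X_n(z)|,\qquad \Lambda^2=\sum_m\|a_m\|_\infty\mathrm e^{\tau\omega|m|+(\ell+1)\sqrt{|m|\omega}}.$$

The three inequalities give $|\mathcal VX|_z\le\Lambda^2\int_0^z(z-\zeta)|X|_\zeta\,\mathrm d\zeta$. By induction, $|\mathcal V^lX^0|_z\le c_0(\Lambda z)^{2l}/(2l)!$ with $c_0=\sup_z|X^0|_z$. If $c_0$ and $\Lambda$ are finite, then $X=\sum_l\mathcal V^lX^0$ converges, and

$$\|X_n\|_\infty\le c_0\cosh(\Lambda\ell)\,\mathrm e^{-\tau\omega|n|-\sqrt{|n|\omega}}.\tag{A.1}$$

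For $\tau=0$, both constants are finite by (2). Thus the Fourier series and all its time derivatives converge absolutely in $C[0,\ell]$. They also converge in $H^2(0,\ell)$, because $X_n''=\kappa_n^2X_n-\sum_ma_mX_{n-m}-\delta_{n0}g$. The estimates are uniform for $|s|\le s_0$ and linear in $c_0$, which gives the asserted dependence on $s$ and on the data. Since $\mathcal V$ is linear in $a$, the series also shows that the solution operator for constant $h_0,h_1$ depends continuously on $a\in\mathcal A$ in the operator norm.

For constant $h_0,h_1$, only $X_0^0$ is nonzero, so $c_0$ does not depend on $\tau$. If $a_m=0$ for $|m|>M$, then $\Lambda\le c\,\mathrm e^{M\omega\tau/2}$. Hence, (A.1) with $\tau=|\operatorname{Im}t|$ proves the convergence for complex $t$ and (7). Data at $z=\ell$ are treated by reflection. □

**Proof of Theorem 4.** From (10)–(12), one obtains

$$\varepsilon[k+1]=(A-LC)\varepsilon[k],\qquad e[k]=H\theta[k]+C\varepsilon[k].\tag{A.2}$$

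This proves the first assertion. Next, it is verified that

$$\mathcal N=\bigcap_{k\ge0}\ker HE^k.\tag{A.3}$$

If $\theta$ belongs to the right-hand side, then (11) shows that $x[k]=\Gamma\theta[k]$ solves (10) with $u=0$ and $\eta=0$. Conversely, apply (12) with $\xi[0]=0$ to a hidden motion. Then $e[k]=0$, so $HE^k\theta\to0$ by (A.2). This sequence is almost periodic and therefore vanishes.

By (A.3), $\mathcal N$ is closed and $E$-invariant. As $E$ is orthogonal with finite spectrum, $E^*$ is a polynomial in $E$. Thus $\mathcal N^\perp$ is $E$-invariant as well, and it contains the range of $H^*$. The component $\vartheta[k]$ of $\theta[k]-\hat\theta[k]$ in $\mathcal N^\perp$ therefore obeys

$$\vartheta[k+1]=Z\vartheta[k]-\beta EH^*C\varepsilon[k],\qquad Z=E(I-\beta H^*H)|_{\mathcal N^\perp}.\tag{A.4}$$

On the complexification of $\mathcal N^\perp$, the choice of $\beta$ gives

$$\|Z\vartheta\|^2\le\|\vartheta\|^2-\beta\|H\vartheta\|^2.$$

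An eigenvector of $Z$ for an eigenvalue of modulus one would thus lie in $\ker H$ and be an eigenvector of $E$. This is excluded by (A.3).

Moreover, $Z$ is a compact perturbation of an operator with finite spectrum. Its spectrum is therefore countable by the analytic Fredholm theorem. Now (F4) yields $Z^k\to0$ strongly. The forcing in (A.4) is summable, so $\vartheta[k]\to0$ by dominated convergence. If $\dim\mathcal N^\perp<\infty$, then $Z$ has spectral radius less than one and the convergence is exponential. □

**Proof of Theorem 5.** Assume that some controller solves the problem. Add a hidden motion of agent $i$, together with its disturbance, to a closed-loop solution. All inputs and measurements remain unchanged, so the sum is again a closed-loop solution. Both satisfy (5), and hence the output of the hidden motion tends to zero. It is almost periodic by (9) and thus vanishes identically.

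Conversely, consider a transparent agent with (12) and (13). Put $\delta[k]=x[k]-x_*[k]$ and define the bounded operator

$$R(w,\theta)=F(w,\theta)+K\big(\Gamma\theta-\Pi(w,\theta)\big)$$

with values in $C[0,T]$. Inserting $\xi[k]=x[k]-\Gamma\theta[k]-\varepsilon[k]$ in (13) results in

$$u[k]-u_*[k]=K\delta[k]-K\varepsilon[k]-R\big(w[k]-\hat w[k],\,\theta[k]-\hat\theta[k]\big).\tag{A.5}$$

Let $\theta\in\mathcal N$. By the proof of (A.3), its hidden motion has the IC $\Gamma\theta$. By transparency, this motion has the Cauchy data $(0,d_2)$ at $z=0$. In view of (F1), it coincides with $x_*$ for $w=0$. Hence, $\Pi(0,\theta)=\Gamma\theta$ and $F(0,\theta)=0$, so $R(0,\cdot)$ vanishes on $\mathcal N$.

Theorem 4 and the convergence of the reference observer now show that the last two terms in (A.5) tend to zero in $C[0,T]$. Therefore,

$$\delta[k+1]=A\delta[k]+B(u[k]-u_*[k])=(A+BK)\delta[k]+o(1).$$

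By Lemma 3, $\delta[k]\to0$, and then $u-u_*\to0$. The difference $x-x_*$ solves (1) without disturbances and with the input $u-u_*$. The energy estimate over one period gives $\|x-x_*\|\to0$, and (F2) gives (5). If $\mathcal N$ has finite codimension, then all terms in this argument decay exponentially. □

**Proof of Theorem 8.** (i) Choose a small $\delta>0$ such that both functions $\operatorname{Re}(\mathrm e^{\mathrm j(\psi\pm\delta)}a_M)$ are bounded below by some $c_0>0$. Let $\mathcal T$ consist of all $t_0$ with $\mathrm e^{\mathrm jM\omega t_0}=-\mathrm j\mathrm e^{\mathrm j(\psi\pm\delta)}$. Its consecutive points are less than $T/M$ apart. For $t_0\in\mathcal T$,

$$\operatorname{Im}a(z,t_0-\mathrm j\tau)\le-c_0\mathrm e^{M\omega\tau}+c\,\mathrm e^{(M-1)\omega\tau},$$

which is bounded above. Hence, Lemma 6 applies.

For a nonzero hidden motion, let $\mu_-\le\mu_+$ be the extreme frequencies with $x_\mu\neq0$ in some residue class. At the frequencies $\mu_\pm\pm M\omega$, the only terms in (1a) besides the disturbance are $a_{\pm M}x_{\mu_\pm}\ne0$. Both frequencies must therefore lie in $\Omega$, contrary to the assumption.

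(ii) Trigonometric polynomials are dense in $\mathcal A$. Adding $\epsilon\cos M\omega t$ to one of them, with $M$ large and $\epsilon>0$ arbitrarily small, gives a coefficient satisfying (i). This proves density.

Let $\mathcal R_a\theta$ be the residual of (1b) for the function (9), so that $\mathcal N=\ker\mathcal R_a$. By the proof of Lemma 1, the operator $\mathcal R_a:\Theta\to L_\infty(\mathbb R)$ is bounded and depends norm-continuously on $a$. Let $(\phi_l)$ be an orthonormal basis of $\Theta$, and define

$$\mathcal F_{l,n}=\big\{a\in\mathcal A:\ \mathcal R_a\theta=0\text{ for some }\theta\text{ with }\|\theta\|\le1,\ |\langle\theta,\phi_l\rangle|\ge1/n\big\}.$$

Weak compactness of the unit ball shows that these sets are closed. Their countable union is the set of coefficients with $\mathcal N\neq\{0\}$. □

**Proof of Proposition 10.** The Fourier transform in space is $\hat f(\xi)=\int f(z)\mathrm e^{-\mathrm j\xi z}\mathrm dz$, with functions on $(0,\ell)$ extended by zero.

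(i) Fix $\nu\in\Omega$ and put $\phi_n(\xi)=\hat x_{\nu+n\omega}(\xi+n\gamma)$. All $x_\mu$ vanish at both boundaries, and $\nu$ is the only disturbance frequency in its residue class. Hence, transforming (1) gives

$$\Delta_n\phi_n-b(\phi_{n-1}+\phi_{n+1})=\delta_{n0}\,f(\xi),\tag{A.6}$$

where

$$\Delta_n=(\xi+n\gamma)^2+\mathrm j(\nu+n\omega)-a_0,\qquad f(\xi)=\hat g_{1,\nu}(\xi)-g_{2,\nu}+g_{3,\nu}\mathrm e^{-\mathrm j\xi\ell}.$$

By (A.1), $\phi_n(\xi)$ decays faster than any power of $|n|$. If the homogeneous recursion (A.6) has a bounded solution $(P_n)$ at some $\xi\in\mathbb C$, then multiplying (A.6) by $P_n$ and summing yields $P_0f(\xi)=0$.

In order to find such points, let $|m|$ be large and let $s_m$ be either root of $s_m^2=a_0-\mathrm j(\nu+m\omega)$. Then $|s_m|\sim\sqrt{|m|\omega}$ and $|\operatorname{Im}s_m|\sim|s_m|/\sqrt2$. On the disc $\xi=s-m\gamma$, $|s-s_m|\le\gamma/4$, one has

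$$\Delta_m=s^2-s_m^2,\qquad \Delta_{m+l}=\Delta_m+l(2\gamma s+l\gamma^2+\mathrm j\omega).$$

Estimating the last bracket by its imaginary part gives

$$|\Delta_{m+l}|\ge\big(\sqrt2-\tfrac12-o(1)\big)\gamma|s_m|,\qquad l\ne0.$$

By the contraction principle, the homogeneous equations for $n\neq m$ have a unique bounded solution with $P_m=1$. It is holomorphic in $\xi$, and $P_{m\pm1}=O(|s_m|^{-1})$. On the boundary of the disc, $|\Delta_m|\sim\gamma|s_m|/2$. By Rouché's theorem, the remaining equation $\Delta_m=b(P_{m-1}+P_{m+1})$ therefore has a root in the disc.

At this root, $P_0\ne0$. Otherwise, the contraction principle would give $P_n=0$ on the side of $0$ opposite to $m$, and the recursion would give $P_m=0$. Thus $f$ has a zero in each disc.

There are two discs for each $m$, and they are pairwise disjoint for large $|m|$. The number of zeros of $f$ in $|\xi|\le R$ therefore satisfies $n(R)\ge(4/\gamma-o(1))R$. On the other hand, $|\mathrm e^{\mathrm j\xi\ell/2}f(\xi)|\le c\,\mathrm e^{\ell|\operatorname{Im}\xi|/2}$. If $f\not\equiv0$, then Jensen's formula yields

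$$\int_1^R\frac{n(\varrho)}{\varrho}\,\mathrm d\varrho\le\frac{\ell R}{\pi}+O(1).$$

This requires $\ell\ge4\pi/\gamma=2\lambda$. Hence, $f\equiv0$, i.e., $\theta_\nu=0$. As $\nu$ was arbitrary, (9) gives $x=0$.

(ii) Put $v=\omega/\gamma$ and $V(\zeta)=a_0+2b\cos\gamma\zeta$. For $\nu\in\Omega$, a solution of (1a) with $d_1=g(z)\mathrm e^{\mathrm j\nu t}$ is sought in the form $x=\mathrm e^{\mathrm j\nu t}X(z,z+vt)$, where $X(z,\zeta)$ is $\lambda$-periodic in $\zeta$. For $Y=\mathrm e^{\mathrm j\xi\zeta}\hat X(\xi,\zeta)$, this means

$$Y_{\zeta\zeta}-vY_\zeta+(V+\mathrm jv\xi-\mathrm j\nu)Y=-\hat g(\xi)\mathrm e^{\mathrm j\xi\zeta},\qquad Y(\zeta+\lambda)=\mathrm e^{\mathrm j\xi\lambda}Y(\zeta).\tag{A.7}$$

Let $\Phi(\zeta,\zeta')$ be the transition matrix of the homogeneous ODE for $(Y,Y_\zeta)$. It is entire in $\xi$ and bounded by $c\,\mathrm e^{c\sqrt{|\xi|}}$ for $|\zeta-\zeta'|\le\lambda$. The matrix $Q(\zeta)=\mathrm e^{\mathrm j\xi\lambda}I-\Phi(\zeta+\lambda,\zeta)$ has the determinant

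$$\det Q=\mathrm e^{2\mathrm j\xi\lambda}-\mathrm e^{\mathrm j\xi\lambda}\operatorname{tr}\Phi(\lambda,0)+\mathrm e^{v\lambda}.$$

It is independent of $\zeta$. It does not vanish identically, because the first term dominates as $\xi\to-\mathrm j\infty$.

Choose a nonzero function $\chi$ of Gevrey order $3/2$ with support in $[z_1,z_2]\subset(2\lambda,\ell)$. By [14, Ch. 1.6], there is an $\epsilon>0$ with

$$|\hat\chi(\xi)|\le c\exp\big(\max(z_1\operatorname{Im}\xi,\,z_2\operatorname{Im}\xi)-\epsilon|\xi|^{2/3}\big).$$

With the unit vectors $e_1,e_2\in\mathbb R^2$, define $\hat g=\hat\chi\det Q$ and

$$\hat X(\xi,\zeta)=-\hat\chi(\xi)\,e_1^\top\operatorname{adj}Q(\zeta)\int_0^\lambda\Phi(\zeta+\lambda,\zeta+\sigma)\,e_2\,\mathrm e^{\mathrm j\xi\sigma}\,\mathrm d\sigma.$$

By variation of constants, this solves (A.7) wherever $\det Q\neq0$, and by continuity for all $\xi$. The entire functions $\hat g$, $\hat X$, $\hat X_\zeta$ and $\hat X_{\zeta\zeta}$ are bounded by

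$$c\,\mathrm e^{c\sqrt{|\xi|}}\,|\hat\chi(\xi)|\max\big(1,\mathrm e^{-2\lambda\operatorname{Im}\xi}\big).$$

By the Paley–Wiener theorem, $g$ and $X(\cdot,\zeta)$ are smooth and supported in $[z_1-2\lambda,z_2]\subset(0,\ell)$. Since $g\neq0$, also $x\neq0$. Its real or imaginary part is the required hidden motion, with $d_2=d_3=0$. □
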